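\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem 1 (restated)}
\newcommand\R{\mathbb{R}}
\newcommand\sE{\mathcal{E}}
\newcommand\sS{\mathcal{S}}
\newcommand\Checker{\textsc{CheckIdentifiability}}

\title{An Elementary Proof of the Jacobian Test for Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Hsu, Kakade and Liang: for a model with polynomial moments, the rank of the Jacobian at one random point decides local identifiability. There are two questions to settle. Why does deficient rank force infinitely many parameters to share their moments? We show this by minimizing one function over a ball. Why does full rank make such parameters isolated and finite in number? We read both facts off one determinant. These two steps replace the constant rank theorem, the inverse function theorem and B\'ezout's theorem. The complete proof takes about a page and uses only basic calculus and linear algebra.
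\end{abstract}

\section{Introduction}

Latent-variable models, such as the parsing models of computational linguistics, are often fitted by matching moments. This can succeed only if the moments determine the parameters up to a small ambiguity. A long-established way to test this is to compute the rank of the Jacobian of the moment map \cite{rothenberg,bamber,geiger}. Hsu, Kakade and Liang \cite[Theorem 1]{hkl} proved that one evaluation at a random point almost surely gives the right answer, and used the test to classify constituency and dependency models. We are interested in how little mathematics their theorem needs.

The existing proofs delegate the work to larger theorems. The proof in \cite{hkl}, which builds on \cite{bamber}, uses a lemma on generic rank, the constant rank theorem, the inverse function theorem, and B\'ezout's theorem for isolated solutions. Leung, Drton and Hara \cite[Lemma 1.1]{ldh} prove a close relative using the rank theorem and semialgebraic stratification. Finiteness can also be derived from the Jacobian criterion for algebraic independence (see \cite{bms}), or from Wooley's elementary form of B\'ezout's theorem \cite{wooley,bafna}, which combines an algebraic dependence with Hensel lifting. Both of these routes still need a separate argument to produce real solutions when the rank is deficient. We avoid all of these tools by writing down one explicit object for each answer of the test.

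The devices we use are classical. For full rank, the object is a rectangular variant of the multivariate B\'ezoutian \cite{bcrs}, whose use for interpolation goes back to Kronecker \cite{kronecker}. The closest recent work is that of McKean \cite{mckean}, who uses it to study injectivity of maps whose fibers are already known to be finite. Here it proves finiteness, through the linear independence argument familiar from combinatorics \cite{babai}. For deficient rank, the object is a vector field in the kernel of the Jacobian. Rothenberg \cite{rothenberg} follows such a field by solving a differential equation. We instead use the penalty argument from elementary proofs of the Lagrange multiplier rule \cite{mcshane,brinkhuis}. Our contribution is to assemble these devices into a direct proof of the whole theorem, which we have not seen done elsewhere.

\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A \emph{null set} is a subset of $\R^n$ of Lebesgue measure zero. Throughout, $\mu \colon \R^n \to \R^m$ is a polynomial map, the integer $D \ge 1$ bounds the degrees of its components, and $J(\theta) \in \R^{m \times n}$ is its Jacobian at $\theta$.

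\section{Identifiability}

A model family has a parameter space $\Theta \subseteq [0,1]^n$, and it is observed through the moments $\mu(\theta) = \mathbb{E}_\theta[\phi(\mathbf{x})]$ of a fixed observation function $\phi$. The parameters that cannot be told apart from $a \in \Theta$ form its \emph{equivalence class}
\[
\sS_\Theta(a) = \{ \theta \in \Theta : \mu(\theta) = \mu(a) \}.
\]

\begin{definition}[Identifiability \cite{hkl}]
The family is \emph{identifiable} if $\sS_\Theta(a)$ is finite for all $a \in \Theta$ outside a null set. It is \emph{locally identifiable} if $a$ is an isolated point of $\sS_\Theta(a)$ for all $a \in \Theta$ outside a null set.
\end{definition}

\subsection{The identifiability checker}

The procedure studied in \cite{hkl} is the following.

\begin{center}\framebox{\begin{minipage}{4.8in}
\Checker: \\
\hspace*{1em}1. Draw $\tilde\theta$ from the uniform distribution on $\Theta$. \\
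\hspace*{1em}2. Answer ``yes'' if $J(\tilde\theta)$ has rank $n$, and ``no'' if it does not.
\end{minipage}}\end{center}

\begin{theorem}[Correctness of the checker \cite{hkl}]\label{thm:main}
Let $\Theta \subseteq [0,1]^n$ be non-empty and open, and let $\mu$ be polynomial. Almost surely, the following both hold. The answer of \Checker{} is ``yes'' exactly when the family is locally identifiable. After a ``yes'', there is a null set $\sE \subset \Theta$ for which the family restricted to $\Theta \setminus \sE$ is identifiable.
\end{theorem}

The original statement also assumes that $\Theta$ is connected, which we do not need. Appendix~\ref{sec:proof} contains the whole proof.

\subsection{A certificate for each answer}

We illustrate the two ideas on a pair of independent coins $x_1, x_2 \in \{0,1\}$ with unknown biases $\theta_1, \theta_2$.

\paragraph{Example of non-identifiability.}
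If we observe only $x_1x_2$, then $\mu(\theta) = \theta_1\theta_2$. The vector field $v(\theta) = (\theta_1, -\theta_2)^\top$ satisfies $Jv = 0$. Now add to a linear function a heavy penalty for deviating from the moments $\mu(a)$. If $a$ were isolated in its class, the penalty would trap a local minimum near $a$. But the penalty has derivative zero along $v$, and we can choose the linear function to increase along $v$ near $a$. So there is no such minimum.

\paragraph{Example of identifiability.}
If we also observe $x_1 + x_2$, then $\mu(\theta) = (\theta_1 + \theta_2, \theta_1\theta_2)$. For $a_1 \ne a_2$, the polynomial
\[
p_a(\theta) = \tfrac12 (a_1 - a_2)(a_1 - a_2 + \theta_1 - \theta_2)
\]
is non-zero at $a$ and zero at $(a_2, a_1)$, the other member of the class. In general, such a polynomial can be obtained without knowing the class, by factoring $\theta - a$ out of $\mu(\theta) - \mu(a)$. It isolates $a$, and a finite-dimensional space of polynomials has room for only finitely many of them per class.

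\section{Discussion}

The table compares what each step of the two proofs relies on.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{hkl} & This proof \\
\hline
One sample suffices & generic rank lemma & Lemma~\ref{lem:null} \\
``No'': infinite classes & constant rank theorem & a minimum over a ball \\
``Yes'': isolated points & inverse function theorem & $p_a$ is continuous \\
``Yes'': finite classes & B\'ezout's theorem & the $p_a$ are linearly independent \\
\hline
\end{tabular}
\end{center}

The larger theorems do give more information. The constant rank theorem gives the local dimension of a class, and B\'ezout's theorem gives the bound $D^n$ where we obtain $\binom{nD}{n} \le (eD)^n$. Neither refinement is part of Theorem~\ref{thm:main}. Appendix~\ref{sec:more} shows that a few more lines remove the restriction to $\Theta \setminus \sE$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

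We prove the detailed form of the theorem found in the appendix of \cite{hkl}, with an explicit bound added.

\begin{restated}
Let $\Theta \subseteq [0,1]^n$ be non-empty and open, and let $\mu$ be polynomial of degree at most $D$. Almost surely, the answer of \Checker{} has the following meaning.
\begin{itemize}
\item ``No'': for almost every $a \in \Theta$, each neighborhood of $a$ contains uncountably many points of $\sS_\Theta(a)$. As $\Theta$ has positive measure, the family is not locally identifiable.
\item ``Yes'': there is a null set $\sE \subset \Theta$ such that every $a \in \Theta \setminus \sE$ (i) is isolated in $\sS_\Theta(a)$ and (ii) satisfies $|\sS_{\Theta \setminus \sE}(a)| \le \binom{nD}{n}$.
\end{itemize}
\end{restated}

We need one standard fact.

\begin{lemma}\label{lem:null}
The zeros of a non-zero polynomial on $\R^n$ form a null set.
\end{lemma}

\begin{proof}
For $n = 1$ there are finitely many zeros. For $n > 1$, expand in powers of $\theta_n$ and pick a non-zero coefficient. By induction it is non-zero at almost every $(\theta_1, \dots, \theta_{n-1})$, and above each such point there are finitely many zeros. Fubini's theorem finishes the proof.
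\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the polynomial $g = \det(J^\top J)$. At each real point, $J$ and $J^\top J$ have the same kernel, because $\|Ju\|^2 = u^\top J^\top J u$. So the answer is ``yes'' exactly when $g(\tilde\theta) \ne 0$.

\medskip
\emph{Case 1: $g$ is the zero polynomial.} The answer is always ``no''. The matrix $J^\top J$ is singular over the field of rational functions. Taking a non-zero kernel vector and clearing denominators, we get a non-zero vector $v$ of polynomials with
\[
J(\theta)\, v(\theta) = 0 \qquad \text{for all } \theta \in \R^n.
\]
By Lemma~\ref{lem:null}, $v(a) \ne 0$ for almost every $a \in \Theta$. Fix such an $a$. Let $B \subset \Theta$ be any closed ball centered at $a$, of positive radius, that is small enough that $v(a)^\top v(\theta) > 0$ on $B$. It suffices to show that the sphere $\partial B$ meets $\sS_\Theta(a)$, since different radii give different points.

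Suppose it does not. Then $\|\mu(\theta) - \mu(a)\|^2$ has a positive minimum on $\partial B$. So for a large enough constant $c$, the function
\[
F(\theta) = v(a)^\top (\theta - a) + c\, \|\mu(\theta) - \mu(a)\|^2
\]
is positive on $\partial B$. Since $F(a) = 0$, the minimum of $F$ over $B$ is attained at an interior point, where $\nabla F = 0$. This is impossible, because at every $\theta \in B$,
\[
\nabla F(\theta)^\top v(\theta)
= v(a)^\top v(\theta) + 2c\, (\mu(\theta) - \mu(a))^\top J(\theta)\, v(\theta)
= v(a)^\top v(\theta) > 0.
\]

\medskip
\emph{Case 2: $g$ is not the zero polynomial.} By Lemma~\ref{lem:null}, $\sE = \{ \theta \in \Theta : g(\theta) = 0 \}$ is null, so the answer is almost surely ``yes''. For any $a$, the fundamental theorem of calculus gives
\begin{equation}\label{eqn:secant}
\mu(\theta) - \mu(a) = A_a(\theta)\,(\theta - a),
\qquad \text{where } A_a(\theta) = \int_0^1 J\bigl(a + t(\theta - a)\bigr)\, dt.
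\end{equation}
The entries of $A_a(\theta)$ are polynomials in $\theta$ of degree at most $D - 1$. Hence
\[
p_a(\theta) = \det\bigl( J(a)^\top A_a(\theta) \bigr)
\]
is a polynomial in $\theta$ of degree at most $n(D-1)$. For $a \in \Theta \setminus \sE$, it satisfies
\begin{equation}\label{eqn:delta}
p_a(a) \ne 0
\qquad \text{and} \qquad
p_a(b) = 0 \quad \text{for all } b \in \sS_\Theta(a) \setminus \{a\}.
\end{equation}
The first part holds because $A_a(a) = J(a)$, so that $p_a(a) = g(a)$. The second holds because, by \eqref{eqn:secant}, the non-zero vector $b - a$ lies in the kernel of $A_a(b)$.

By \eqref{eqn:delta}, the open set $\{ \theta : p_a(\theta) \ne 0 \}$ meets $\sS_\Theta(a)$ exactly in $a$, which is (i).

Also by \eqref{eqn:delta}, the polynomials $p_b$ for $b \in \sS_{\Theta \setminus \sE}(a)$ are linearly independent: at each such point $b$, only $p_b$ is non-zero. They lie in the space of polynomials in $n$ variables of degree at most $n(D-1)$, whose dimension is $\binom{nD}{n}$. This is (ii).
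\end{proof}

\paragraph{Remark.}
The argument also gives the analytic variant noted in \cite{hkl}, in which $\mu$ is real analytic on a connected $\Theta$ and the classes in (ii) are only claimed to be countable. In place of Lemma~\ref{lem:null}, use the fact that a non-zero real analytic function on a connected open set has a null zero set \cite{mityagin}. The analytic functions on $\Theta$ then form an integral domain, and Case 1 runs over its field of fractions. In Case 2, $p_a$ is defined and continuous on a ball around $a$, which is enough for (i). Each class $\sS_{\Theta \setminus \sE}(a)$ is therefore a discrete subset of $\R^n$, and so is countable.

\section{Identifiability on the whole parameter space}\label{sec:more}

Hsu, Kakade and Liang point out that their theorem does not count the members of a class that lie inside $\sE$, and so stops short of identifiability on $\Theta$ itself. The stronger conclusion is known \cite[Lemma 1.1]{ldh}. It is not needed for Theorem~\ref{thm:main}, but it too follows from \eqref{eqn:secant}.

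\begin{proposition}[No restriction is needed]
In Case 2, $|\sS_\Theta(a)| \le \binom{nD}{n}$ for almost every $a \in \Theta$. Consequently, the family is identifiable if and only if it is locally identifiable.
\end{proposition}

\begin{proof}
Let $W$ be the set of $a \in \Theta \setminus \sE$ whose class $\sS_\Theta(a)$ meets $\sE$. For $a \notin \sE \cup W$ we have $\sS_\Theta(a) = \sS_{\Theta \setminus \sE}(a)$. So by (ii), the bound follows once we show that $W$ is null.

Given $a \in \Theta \setminus \sE$, let $\sigma > 0$ be the least singular value of $J(a)$. Choose an open ball $B$ around $a$ on which $\|J(\theta) - J(a)\| \le \sigma/2$. For $b, b' \in B$, averaging along the segment gives $\|A_b(b') - J(a)\| \le \sigma/2$, so by \eqref{eqn:secant},
\[
\|\mu(b') - \mu(b)\| \ge \tfrac{\sigma}{2}\, \|b' - b\|.
\]
Thus $\mu|_B$ has a Lipschitz inverse $\psi \colon \mu(B) \to B$. Since $\mu$ is Lipschitz on $[0,1]^n$, the map $\psi \circ \mu$ is Lipschitz on the null set $\sE \cap \mu^{-1}(\mu(B))$, and the image of this set contains $W \cap B$. A Lipschitz map between subsets of $\R^n$ sends null sets to null sets, as it enlarges the diameters in a covering by at most a constant factor. So $W \cap B$ is null. Countably many such balls cover $\Theta \setminus \sE$, and hence $W$ is null.

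The family therefore has both properties in Case 2, and it has neither in Case 1.
\end{proof}

\end{document}
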